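# A Consensus of Near-VC Size Suffices for Expert-Level Privacy in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert-level privacy asks an offline reinforcement learning (RL) algorithm to hide the whole log of any one behaviour policy. We study how many experts must support a policy before a private learner can compete with it. Consider deterministic policies on finite feature and action sets, with VC dimension $v$ and Littlestone dimension $d$. Given a suitable non-private pessimistic critic and polynomially many trajectories, it suffices that coverage of the comparator survives the deletion of any $\tilde O((v\log d+\log(1/\delta))/\varepsilon)$ experts. The experts may otherwise be arbitrary. The horizon, accuracy and coverage coefficient enter this threshold only logarithmically. Bellman-complete value classes supply such a critic. So do finite realizable model classes, for which no bound on $d$ is needed. Under model-based coverage, we prove for every two-action policy class that $\Omega(v/\varepsilon)$ is necessary. Under the stronger assumption of density-ratio coverage, our lower bound is $\Omega(\min\{\sqrt v/\varepsilon,1/\delta\})$. The algorithm is not computationally efficient.

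## 1 INTRODUCTION

Offline RL learns from the logs of other decision makers, and those logs can expose the strategies that produced them. Sharma et al. (2025) introduced *expert-level* differential privacy (DP) to prevent this. Their method releases trajectory prefixes that many experts could have generated and trains on the remaining data with DP-SGD. They analyse its privacy and leave its utility open. Their experiments use thousands of experts.

Experts are the scarce resource here. A fund or a hospital can keep logging trajectories, but there are only so many funds and hospitals. We therefore ask: *how large a consensus does private offline RL need under general function approximation?*

Existing learning theory gives two very different answers. If all users have the same distribution and enough data, $O(\log(1/\delta)/\varepsilon)$ users can learn any Littlestone class (Ghazi et al., 2021b). If each user supplies one record, the number required can be superlinear in the Littlestone dimension, even at constant VC dimension (Stemmer and Tsfadia, 2026). Experts fit neither case. They have plentiful data, but their distributions differ and overlap only in part.

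**Contributions:**

- **Upper bound.** Suppose the comparator's features remain covered, and a pessimistic critic remains accurate, after any $k$ experts are deleted. With polynomially many trajectories, private learning is possible at
$$k=O\!\left(\frac{v\log(|A|CHd/\alpha)+\log(1/\delta)}{\varepsilon}\right)$$
(Theorem 6.3). Here $A$ is the action set, $C$ the coverage coefficient, $H$ the horizon and $\alpha$ the accuracy. Different experts may cover different states.
- **Standard critics.** We verify the critic condition for finite realizable model classes and for Bellman-complete value classes of finite pseudo-dimension (Corollaries 6.4 and 6.5). The first case allows every VC policy class, including linear policies on real features.
- **Lower bounds.** For every two-action class, we give a model-based family on which the upper bound is tight up to a factor $O(\log v)$ and the additive $\log(1/\delta)/\varepsilon$ term (Theorem 7.1). We also prove a weaker bound under density-ratio coverage. In the value-based setting, we show that the total number of trajectories must depend on $d$.

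**Our Algorithm:** We fix a public random order on a slight enlargement of the policy class. A candidate survives if no earlier candidate behaves almost identically on the logged states. Survivors form a packing, so their number is controlled by $v$. Deleting experts can only remove survivors, which permits private selection among them. The main step shows that some survivor is close to the comparator. The Littlestone dimension determines the resolution at which "almost identically" must be measured. Finer resolution costs polynomially many trajectories but only logarithmically many experts.

**Note on Scope:** Privacy holds for arbitrary logs. We need neither query access to the experts nor a minimum action probability. The results are statistical, and we have not optimized the polynomial number of trajectories.

## 2 RELATED WORK

**Comparison to Prior Work on Private RL:** Qiao and Wang (2023) protect single trajectories in tabular and linear MDPs. He and Zhou (2026) study private online RL with general function approximation. Sharma et al. (2025) measure consensus on whole prefixes. Our coverage conditions concern occupancy measures, so no expert needs to follow the comparator for a whole episode.

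**Background on Private Learning:** Finite Littlestone dimension characterizes private PAC learnability (Alon et al., 2022). Ghazi et al. (2021a) and Lyu (2025) gave polynomial sample bounds. Moran and Yan (2026) reached $O(d\log d)$ for fixed privacy and accuracy. By Stemmer and Tsfadia (2026), a bound of $\mathrm{poly}(v,\log d)$ is impossible at the record level.

The user-level reductions of Ghazi et al. (2021b, 2023) and Bun et al. (2023) assume identically distributed users. Levy et al. (2021) allow inverse-polynomial differences in total variation. Covers of VC size are available when unlabelled data are public (Alon et al., 2019), but all our data are private.

**Origin of the Techniques:** Lemma 6.1 repackages the irreducibility argument of Ghazi et al. (2021a) and Lyu (2025). Breaking ties by a shared random order follows Broder (1997). Selection uses a sparse exponential mechanism (Beimel et al., 2013; Ghazi et al., 2020). Our treatment of the critic adapts the deletion and monotonization ideas of Fang et al. (2022) and Linder et al. (2025). The two critics follow Uehara and Sun (2022) and Xie et al. (2021). The lower bounds adapt selection and fingerprinting arguments (Steinke and Ullman, 2017; Bun et al., 2014). Our new ingredient is a data-dependent cover of VC size that is monotone under deletion of experts.

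## 3 PRELIMINARIES

### 3.1 Offline RL

The MDP has horizon $H$, a fixed initial state $s_1$, and a finite action set $A$ with $|A|\ge2$. States include the time step. Rewards are nonnegative and sum to at most 1 along every trajectory. Write $J(\pi)$ for the expected return and $\mu^\pi$ for the law of $(s_h,a_h)$ at a uniformly random step $h$.

Learned policies act through a known feature map $\phi:S\to X$ and belong to a class $\mathcal P\subseteq A^X$. The set $X$ is finite, and no bound depends on its size. Let $\rho^\pi$ be the law of $\phi(s)$ under $\mu^\pi$.

Identify each policy with the indicator of its graph in $Z=X\times A$. Let $1\le v\le d$ be integer upper bounds on the VC and Littlestone dimensions of this binary class. With two actions, these dimensions are the usual ones. We set $\mathrm{Ldim}(\emptyset)=-1$. If a class has Littlestone dimension $l\ge0$, then at most one of its two restrictions at any point has dimension $l$.

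For a measure $\rho$ on $X$ and $g,g'\in\{0,1\}^Z$, define the pseudometric
$$\rho(g,g')=\frac1{|A|}\sum_{x,a}\rho(x)\,\mathbf 1[g(x,a)\ne g'(x,a)].$$

We use three standard facts (Haussler, 1995; van der Vaart and Wellner, 1996), under the usual measurability conventions.

- **(F1)** In a class of VC dimension at most $v$, a subset with pairwise distances above $\theta\in(0,1)$, under a measure of mass at most 1, has size at most $e(v+1)(2e/\theta)^v$.
- **(F2)** Suppose a class of $[-4,4]$-valued functions has $L^2$ covering numbers at most $(2/\gamma)^b$ for all $\gamma\in(0,1)$ and all distributions. For $n$ independent points, with probability $1-\beta$, every empirical mean is within $O(\sqrt{(b+\log(1/\beta))/n})$ of its expectation. The points need not be identically distributed, and each may contribute an average over steps and actions. Symmetric differences within a class of VC dimension $v$ have $b=O(v)$. So do $[0,1]$-valued classes of pseudo-dimension $v$.
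- **(F3)** There is a constant $c_0\ge2$ with the following property. For every distribution and every class of VC dimension at most $v$, some multiset of at most $c_0v/\eta^2$ points estimates all pairwise distances within $\eta$.

### 3.2 Differential Privacy

A dataset $D$ consists of $m$ logs, each with at most $N$ trajectories. Both $m$ and $N$ are public.

**Definition 3.1 (Expert-level DP).** Two datasets are neighbours if they differ in one log, which may be replaced arbitrarily or emptied. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$$
for all neighbours $D,D'$ and events $E$.

Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1)$, $\alpha\in(0,1/2]$ and $C\ge1$.

### 3.3 Problem Setup

**Dataset.** For utility, expert $i$ logs $N$ trajectories of an arbitrary policy $\pi_i$, which may be stochastic and history-dependent. All $n=mN$ trajectories are independent. For $I\subseteq[m]$, let $D_{-I}$ be the dataset with the logs in $I$ emptied, and put
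$$\mu_{-I}=\frac1m\sum_{i\notin I}\mu^{\pi_i},\qquad \rho_{-I}=\frac1m\sum_{i\notin I}\rho^{\pi_i}.$$
The empirical measure $\hat\rho_{-I}$ gives mass $1/(nH)$ to the feature of each logged step outside $I$.

**Goal.** We compete with an unknown deterministic policy $\pi^*$. Write $\mu^*=\mu^{\pi^*}$, $\rho^*=\rho^{\pi^*}$ and
$$\mathrm{dev}(\pi)=H\Pr_{s\sim\mu^*}[\pi(s)\ne\pi^*(s)].$$
Coupling the two policies until they first disagree shows that $\mathrm{dev}(\pi)$ bounds the total variation between their trajectory laws.

**Definition 3.2 (Consensus coverage).** The policy $\pi^*$ is *$(k,C)$-covered* for a family of nonnegative functions on $S\times A$ if
$$\int u\,d\mu^*\le C\int u\,d\mu_{-I}$$
for every $u$ in the family and every $|I|\le k$.

At $k=0$ this is ordinary single-policy coverage. *Density-ratio coverage* means coverage for all nonnegative functions, and it implies every coverage condition used below. For example, suppose that at each pair visited by $\pi^*$, at least $2k$ experts have occupancy at least $\mu^*/C_0$. Then density-ratio coverage holds with $C=C_0m/k$. In particular, $m$ can be as small as $2k$.

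**Assumption 3.3.** The comparator is $(k,C)$-covered for nonnegative functions of $\phi(s)$. Equivalently, $\rho^*\le C\rho_{-I}$ whenever $|I|\le k$.

**Assumption 3.4.** We have a deterministic critic $V$ with values in $[0,1]$. With probability at least $1-\alpha$, for all $\pi\in\mathcal P$ and $|I|\le k$,
$$J(\pi^*)-\alpha-2H\,\mathrm{dev}(\pi)\ \le\ V(D_{-I},\pi)\ \le\ J(\pi).$$

Thus the critic is pessimistic everywhere and accurate near the comparator. It need not be private, monotone or of low sensitivity.

## 4 ALGORITHM

Let $\kappa=|A|CHd/\alpha$. For a small absolute constant $c_1$, set
$$\eta=\frac{c_1\alpha^2}{|A|H^2d^3\ln\kappa},\quad p=\Big\lceil\frac{c_0v}{\eta^2}\Big\rceil,\quad K=(2^{d+1}p)^{2d},\quad T=\Big\lceil\frac{(d+1)(1+\ln K)}{\alpha}\Big\rceil.$$
Since $T=O(d^2(d+\log(1/\eta))/\alpha)$, we can fix $c_1$ so that
$$4|A|H^2(T+1)\eta\le\alpha.\tag{1}$$
The remaining parameters are
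$$\theta=\frac{\eta}{2C},\quad B=e(v+1)\Big(\frac{2e}\theta\Big)^v\Big(1+\frac1\alpha\Big),\quad W=\frac{8B}\delta,\quad k=\Big\lceil\frac4\varepsilon\ln\frac W\alpha\Big\rceil.\tag{2}$$
As $1/\theta=\kappa^{O(1)}$, we have $k=O((v\log\kappa+\log(1/\delta))/\varepsilon)$.

For $g\in\{0,1\}^Z$ and $Y\subseteq Z$, let $\mathcal P[g,Y]$ be the set of policies in $\mathcal P$ that agree with $g$ on $Y$. Put $p_l=2^{d-l+1}p$. The *rank* of $g$ is
$$\psi(g)=\max\{l\in\{0,\dots,d\}:\ \mathrm{Ldim}(\mathcal P[g,Y])\ge l\text{ for all }|Y|\le p_l\},$$
or $-1$ if no $l$ qualifies. The candidates are $\bar{\mathcal P}=\{g:\psi(g)\ge0\}$.

**Lemma 4.1.** The class $\bar{\mathcal P}$ contains $\mathcal P$ and has VC dimension at most $v$. Each $g\in\bar{\mathcal P}$ admits a distribution $w_g$ on $\mathcal P$ with $\Pr_{\pi\sim w_g}[\pi(z)\ne g(z)]\le\eta$ for every $z\in Z$.

The proof is in Appendix A.1. We fix the distributions $w_g$ before seeing any data.

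**Algorithm 1 (ConsensusSelect).**

1. Order $\bar{\mathcal P}$ by decreasing rank, breaking ties by a uniformly random permutation.
2. For $j=0,\dots,k$, define $\Delta_j(g,g')=\min_{|I|\le j}\hat\rho_{-I}(g,g')$ and
$$L_j=\{g\in\bar{\mathcal P}:\ \Delta_j(g,g')>\theta\text{ for every }g'\text{ earlier than }g\}.$$
3. For $j=0,\dots,k$, define
$$V_j(g)=\min_{|I|\le j}\ \max_{I'\supseteq I,\ |I'|\le k}\ \mathbb E_{\pi\sim w_g}V(D_{-I'},\pi).$$
4. Let $\mathrm{depth}(g,u)$ count the indices $j$ with $g\in L_j$ and $V_j(g)\ge u$. Let $\mathrm{depth}^*(u)=\max_g\mathrm{depth}(g,u)$. For $u\in\{0,\alpha,2\alpha,\dots\}\cap[0,1]$, set
$$\mathrm{sc}(g,u)=\min\{\mathrm{depth}(g,u),\ k+1-\mathrm{depth}^*(u+\alpha)\}.$$
5. Give each pair of positive score the weight $e^{\varepsilon\,\mathrm{sc}(g,u)/2}$, and give a failure symbol $\bot$ the weight $W$. Sample in proportion to these weights.
6. On drawing $(g,u)$, return $\hat\pi\sim w_g$. On drawing $\bot$, return a fixed member of $\mathcal P$.

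## 5 PRIVACY ANALYSIS

Fix the order from Step 1, which is independent of the data. Both $\Delta_j$ and $V_j$ are nonincreasing in $j$, so $L_0\supseteq\dots\supseteq L_k$. The indices counted by $\mathrm{depth}(g,u)$ therefore form an initial segment.

**Lemma 5.1.** On every input, at most $B$ pairs have positive score.

*Proof.* A positive score requires $g\in L_0$. Of any two members of $L_0$, one is earlier, so their distance under $\hat\rho_{-\emptyset}$ exceeds $\theta$. Apply (F1) and multiply by the number of values of $u$. ∎

**Lemma 5.2.** Every score changes by at most 1 between neighbouring datasets.

*Proof.* Let $D,D'$ differ in log $i$, and let $j<k$. Primes denote quantities computed from $D'$. For every $I$,
$$\hat\rho'_{-(I\cup\{i\})}=\hat\rho_{-(I\cup\{i\})}\le\hat\rho_{-I}.$$
Hence $\Delta'_{j+1}\le\Delta_j$ and $L'_{j+1}\subseteq L_j$.

Now let $I$ attain the minimum in $V_j(g)$, and use $I\cup\{i\}$ in the definition of $V'_{j+1}(g)$. Every set $I'$ in the inner maximum contains $I$ and satisfies $D'_{-I'}=D_{-I'}$. Thus $V'_{j+1}(g)\le V_j(g)$.

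It follows that $\mathrm{depth}'\le\mathrm{depth}+1$, and the reverse bound holds by symmetry. Maxima and minima preserve sensitivity 1. ∎

**Theorem 5.3.** For every critic $V$, Algorithm 1 is expert-level $(\varepsilon,\delta)$-DP.

*Proof.* Let $\omega,\omega'$ be the weights in Step 5 on neighbouring inputs, with totals $\Omega,\Omega'\ge W$. A pair with positive weight on only one input has score 1 there. Put $\delta_0=e^{\varepsilon/2}\delta/8$. By the two lemmas, every event $E$ satisfies
$$\omega(E)\le e^{\varepsilon/2}\omega'(E)+e^{\varepsilon/2}B=e^{\varepsilon/2}\omega'(E)+\delta_0W.$$
By symmetry, $\Omega'\le e^{\varepsilon/2}(1+\delta_0)\Omega$. Therefore
$$\frac{\omega(E)}\Omega\le e^\varepsilon(1+\delta_0)\frac{\omega'(E)}{\Omega'}+\delta_0\le e^\varepsilon\frac{\omega'(E)}{\Omega'}+(e+1)\delta_0.$$
Finally, $(e+1)\delta_0\le\delta$, and Step 6 is post-processing. ∎

## 6 UTILITY ANALYSIS

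We must show that the smallest list, $L_k$, contains a good candidate. The first lemma bounds the number of ties at the top rank.

**Lemma 6.1.** Let $U\subseteq\bar{\mathcal P}$ be nonempty. Suppose that membership of a candidate in $U$ depends only on its labels on a fixed set of at most $p$ points. Then at most $K$ members of $U$ attain its maximum rank.

The proof is in Appendix A.2. The lemma limits how often the earliest member of a growing ball can change.

**Lemma 6.2.** Fix a distribution $\rho$ on $X$ and a policy $\pi^\circ\in\mathcal P$. With probability at least $1-\alpha$ over the order, some $g\in\bar{\mathcal P}$ satisfies both of the following:

1. $\rho(g,\pi^\circ)\le(2T+1)\eta$.
2. No earlier candidate $g'$ has $\rho(g,g')\le\eta$.

*Proof.* By (F3), choose a distribution $\sigma$ on at most $p$ points of $Z$ that approximates all $\rho$-distances in $\bar{\mathcal P}$ within $\eta$. For $t=0,\dots,T$, let
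$$U_t=\{g\in\bar{\mathcal P}:\sigma(g,\pi^\circ)\le2\eta t\}.$$
Let $R_t$ be the set of maximum-rank members of $U_t$, and let $g_t$ be the earliest member of $U_t$. Lemma 6.1 gives $1\le|R_t|\le K$.

The maximum rank increases at most $d$ times. At any other step, $R_t\subseteq R_{t+1}$, so
$$\Pr[g_t\ne g_{t+1}]=1-\frac{|R_t|}{|R_{t+1}|}\le\ln\frac{|R_{t+1}|}{|R_t|}.$$
These logarithms telescope on each of the at most $d+1$ stretches of constant rank. Hence
$$\sum_{t<T}\Pr[g_t\ne g_{t+1}]\le d+(d+1)\ln K\le\alpha T.$$
So for some fixed $t<T$, we have $g_t=g_{t+1}$ with probability at least $1-\alpha$.

On this event take $g=g_t$. The first property follows from $g\in U_t$. If $\rho(g,g')\le\eta$, then $\sigma(g,g')\le2\eta$, so $g'\in U_{t+1}$. Since $g$ is the earliest member of $U_{t+1}$, the second property follows. ∎

**Theorem 6.3.** Let $k=O((v\log\kappa+\log(1/\delta))/\varepsilon)$ be given by (2), and suppose Assumptions 3.3 and 3.4 hold. Suppose some $\pi^\circ\in\mathcal P$ has $\mathrm{dev}(\pi^\circ)\le\alpha/(2H)$, as is the case when $\pi^*\in\mathcal P$. There is an absolute constant $c$ such that, if
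$$mN\ \ge\ c\,k\log(2m)\,\frac{C^2|A|^2H^4d^6\log^2\kappa}{\alpha^4},\tag{3}$$
then Algorithm 1 returns $\hat\pi\in\mathcal P$ with $\mathbb E J(\hat\pi)\ge J(\pi^*)-8\alpha$.

*Proof.* We use four events, each of which fails with probability at most $\alpha$.

(i) The inequalities of Assumption 3.4 hold.

(ii) Lemma 6.2, applied to $\rho^*$ and $\pi^\circ$, supplies a candidate $g^*$.

(iii) For all $|I|\le k$ and $g,g'\in\bar{\mathcal P}$, we have $\rho_{-I}(g,g')\le\hat\rho_{-I}(g,g')+\theta$. This follows from (F2) and a union bound over at most $(m+1)^k$ sets. Indeed, $k\ge\max\{v,\ln(1/\alpha)\}$, and (3) makes $n$ a large multiple of $k\log(2m)/\theta^2$.

(iv) Step 5 does not draw $\bot$. The first candidate in the order belongs to $L_k$, so $\mathrm{depth}^*(0)=k+1$. Also $\mathrm{depth}^*(u)=0$ for $u>1$. At the largest grid point with $\mathrm{depth}^*(u)\ge(k+1)/2$, some pair therefore has score at least $(k+1)/2$. Thus $\Pr[\bot]\le We^{-\varepsilon(k+1)/4}\le\alpha$.

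Assume all four events. If $\Delta_k(g^*,g')\le\theta$, then (iii) and Assumption 3.3 give $\rho^*(g^*,g')\le2C\theta=\eta$. By (ii), such a $g'$ is not earlier than $g^*$. Hence $g^*\in L_k$.

By Lemma 4.1 and the triangle inequality,
$$\mathbb E_{\pi\sim w_{g^*}}\mathrm{dev}(\pi)\le\mathrm{dev}(\pi^\circ)+H|A|(2T+2)\eta\le\frac\alpha H,$$
where the last step uses (1). Event (i) now gives $V_k(g^*)\ge J(\pi^*)-3\alpha$.

The selected pair $(g,u)$ has positive score. Thus $V_0(g)\ge u$ and $\mathrm{depth}^*(u+\alpha)\le k$. Since $g^*\in L_k$, the latter inequality forces $V_k(g^*)<u+\alpha$. Using (i) again,
$$\mathbb E_{\pi\sim w_g}J(\pi)\ge V_0(g)\ge u>J(\pi^*)-4\alpha.$$
The failure events cost at most a further $4\alpha$. ∎

We now supply the critic. For a model $M$, let $e_M(s,a)$ be the squared Hellinger distance between its law of (reward, next state) at $(s,a)$ and the true law. All models satisfy the conventions of Section 3.1.

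**Corollary 6.4 (Realizable models).** Let a known finite class $\mathcal M$ contain the true MDP. Let $\mathcal P$ have VC dimension at most $v$. Its Littlestone dimension and the set $X$ may be infinite. There are an expert-level $(\varepsilon,\delta)$-DP algorithm and a threshold
$$k=O\!\left(\frac{v\log\big(|A|CHv\log(2|\mathcal M|)/\alpha\big)+\log(1/\delta)}\varepsilon\right)$$
with the following guarantee. Suppose $\pi^*\in\mathcal P$ is $(k,C)$-covered for functions of the features and for $\{e_M:M\in\mathcal M\}$. If $mN\ge\mathrm{poly}(k,\log m,|A|,C,H,\log|\mathcal M|,1/\alpha)$, then $\mathbb EJ(\hat\pi)\ge J(\pi^*)-8\alpha$.

Write $\mathcal T^\pi f(s,a)=\mathbb E[r+f(s',\pi(s'))\mid s,a]$, with $f=0$ after step $H$.

**Corollary 6.5 (Bellman-complete values).** Let a known nonempty class $\mathcal F\subseteq[0,1]^{S\times A}$ have pseudo-dimension $q$ and satisfy $\mathcal T^\pi\mathcal F\subseteq\mathcal F$ for all $\pi\in\mathcal P$. Take $k$ from (2), which does not depend on $q$. Suppose $\pi^*\in\mathcal P$ is $(k,C)$-covered for functions of the features and for $\{(f-\mathcal T^\pi f)^2:f\in\mathcal F,\pi\in\mathcal P\}$. If $mN\ge\mathrm{poly}(k,\log m,\kappa,q)$, then an expert-level $(\varepsilon,\delta)$-DP algorithm attains $\mathbb EJ(\hat\pi)\ge J(\pi^*)-8\alpha$.

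The proofs are in Appendices A.3 and A.4.

## 7 LOWER BOUNDS

In this section, $\mathcal P$ is any two-action class, and $v,d$ are its exact dimensions. The learner may output any policy, including one outside $\mathcal P$. The proofs are in Appendices A.5–A.7.

**Theorem 7.1.** Let $v\ge30$ and $\delta\le\varepsilon/100$. There are a number $m=\Theta(v/\varepsilon)$ and a model class with $H=O(v)$ and $\log|\mathcal M|=O(v^2)$ for which the following holds. For every $N$ and every $(\varepsilon,\delta)$-DP learner, some instance satisfies the coverage conditions of Corollary 6.4 with $k=\lfloor m/4\rfloor$ and $C=4$, yet has $J(\pi^*)=1$ and $\mathbb EJ(\hat\pi)\le1/6$.

On this family, Corollary 6.4 attains any constant accuracy with $k=O((v\log v+\log(1/\delta))/\varepsilon)$.

The construction uses the model class to extrapolate to unvisited states. A polynomial dependence on $v$ remains necessary without extrapolation.

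**Theorem 7.2.** There is a model class with $H=2$ and $\log|\mathcal M|=O(v)$ for which the following holds. Suppose an $(\varepsilon,\delta)$-DP learner has expected suboptimality at most $1/16$ whenever $\pi^*\in\mathcal P$ has density-ratio coverage with $k=\lfloor m/4\rfloor$ and $C=4$. Then, whatever the value of $N$,
$$m\ge\tfrac1{20}\min\{\sqrt v/\varepsilon,\ 1/\delta\}.$$

Finally, $d$ cannot be removed from the total amount of data in Corollary 6.5.

**Proposition 7.3.** There is a family with $H=2$, identical experts, density-ratio coverage $(\lfloor m/2\rfloor,4)$, and a complete value class of pseudo-dimension at most $v+1$, with the following property. For a small absolute constant $c'$ and $\delta\le c'/(n^2\log n)$, any $(0.1,\delta)$-DP learner with expected suboptimality at most $1/256$ on this family needs $n=mN=\Omega(\log^*d)$.

## 8 CONCLUSION

With a suitable pessimistic critic and polynomially many trajectories, a consensus of nearly VC size suffices for expert-level privacy. Under model-based coverage, a consensus of that size is also necessary. Three questions remain open: closing the gap between $\sqrt v$ and $v$ under density-ratio coverage, deciding whether the factor $\log d$ is needed, and finding an efficient implementation.

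## A Theorem Proofs

### A.1 Proof of Lemma 4.1

Every member of $\mathcal P$ satisfies the rank condition at $l=0$. Every member of $\bar{\mathcal P}$ agrees with some policy in $\mathcal P$ on any given $p$ points. Since $p\ge v+1$, the class $\bar{\mathcal P}$ cannot shatter $v+1$ points.

Fix $g\in\bar{\mathcal P}$ and a distribution on $Z$. Apply (F3) to $\bar{\mathcal P}$, and choose $\pi\in\mathcal P$ that agrees with $g$ on the resulting multiset. Then $\pi$ and $g$ disagree with probability at most $\eta$. The minimax theorem, applied to the finite game with payoff $\mathbf 1[\pi(z)\ne g(z)]$, gives $w_g$. ∎

### A.2 Proof of Lemma 6.1

Let $Y$ be the set of points that determines $U$. Fix a labelling of $Y$ realized by $U$, and let $Q\subseteq\{0,1\}^Z$ be the subcube with these labels. Let $l_0\ge0$ be the maximum rank in $Q$.

We claim that, for $l=d,d-1,\dots,l_0$, the cube $Q$ is covered by at most $\prod_{l<l'\le d}(p_{l'}+1)$ subcubes $Q'\subseteq Q$ such that:

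- $Q'$ fixes at most $p_l-p$ coordinates;
- $\mathrm{Ldim}(\mathcal P\cap Q')\le l$.

At $l=d$, take $Q$ itself. For the step from $l>l_0$ to $l-1$, only subcubes with $\mathrm{Ldim}(\mathcal P\cap Q')=l$ need refinement. For such a subcube, let $g_0(z)$ be a label whose restriction of $\mathcal P\cap Q'$ at $z$ has the larger Littlestone dimension. The opposite restriction has dimension below $l$.

The function $g_0$ agrees with every fixed coordinate of $Q'$, so $g_0\in Q$ and $\psi(g_0)\le l_0<l$. Hence some $Y'$ with $|Y'|\le p_l$ has $\mathrm{Ldim}(\mathcal P[g_0,Y'])<l$. Cover $Q'$ by the subcube that agrees with $g_0$ on $Y'$, together with the subcubes that disagree with $g_0$ at one specified point of $Y'$. There are at most $p_l+1$ pieces. Each meets $\mathcal P$ in dimension below $l$ and fixes at most $2p_l-p=p_{l-1}-p$ coordinates. This proves the claim.

Each final subcube $Q'$ contains at most one function of rank $l_0$. Suppose two such functions differed at $z$. The fixed coordinates together with $z$ number at most $p_{l_0}$. By the definition of rank, both restrictions of $\mathcal P\cap Q'$ at $z$ would have dimension at least $l_0$. This contradicts $\mathrm{Ldim}(\mathcal P\cap Q')\le l_0$.

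Thus $Q$ has at most $(2^{d+1}p)^d$ maximum-rank members. By Sauer's lemma, at most $(p+1)^v\le(2^{d+1}p)^d$ labellings of $Y$ occur. A maximum-rank member of $U$ has maximum rank within its own labelling, so there are at most $K$ of them. ∎

### A.3 Proof of Corollary 6.4

**The critic.** Put $\Lambda=\ln(2|\mathcal M|(m+1)^k/\alpha)$. Retain the models whose log-likelihood on $D_{-I}$ is within $\Lambda$ of the maximum. Let $V(D_{-I},\pi)$ be the least value of $\pi$ in a retained model.

Write $\mathrm{Hel}^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Let $\mathrm{Hel}_i(M)$ be the distance between expert $i$'s trajectory laws under $M$ and under the true model. Let $R$ be the likelihood ratio of $M$ to the true model on $D_{-I}$. The experts' action probabilities cancel in $R$. By independence,
$$\mathbb ER\le1,\qquad \mathbb E\sqrt R\le\exp\Big(-N\sum_{i\notin I}\mathrm{Hel}_i^2(M)\Big).$$
Apply Markov's inequality and a union bound. With probability at least $1-\alpha$, for all $M$ and $|I|\le k$,
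$$\ln R\le\Lambda,\qquad \tfrac12\ln R+N\sum_{i\notin I}\mathrm{Hel}_i^2(M)\le\Lambda.$$
The first inequality shows that the true model is retained, so $V\le J$. A retained model has $\ln R\ge-\Lambda$, so $N\sum_{i\notin I}\mathrm{Hel}_i^2(M)\le3\Lambda/2$.

At any step, consider the hybrid law that draws $(s_h,a_h)$ from expert $i$ in the true model and then makes one transition under $M$. By data processing and the triangle inequality, it is within $2\mathrm{Hel}_i(M)$ of the true joint law of that transition. Hence $\int e_M\,d\mu^{\pi_i}\le4\mathrm{Hel}_i^2(M)$. Coverage gives $\int e_M\,d\mu^*\le6C\Lambda/n$.

Total variation is at most $\sqrt2\,\mathrm{Hel}$. Coupling step by step, the trajectory laws of $\pi^*$ in the two models are therefore within total variation $H\sqrt{12C\Lambda/n}$. This is at most $\alpha$ when $n\ge12CH^2\Lambda/\alpha^2$. Counting only the return of trajectories along which $\pi$ agrees with $\pi^*$ gives
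$$J_M(\pi)\ge J(\pi^*)-\mathrm{dev}(\pi)-\alpha.$$
This proves Assumption 3.4.

**Removing the Littlestone dimension.** Let $\nu_M$ be the feature occupancy of the uniformly random policy in $M$. Every feature occupancy in $M$ is at most $|A|^H\nu_M$. For each $M$, choose a maximal subset of $\mathcal P$ with pairwise $\nu_M$-distances above $\alpha/(2H^2|A|^{H+1})$. Let $\mathcal P'$ be the union of these subsets.

This class is independent of the data. By maximality for the true model, it contains a policy with $\mathrm{dev}\le\alpha/(2H)$. By (F1),
$$\mathrm{Ldim}(\mathcal P')\le\log_2|\mathcal P'|=O\big(\log|\mathcal M|+vH\log|A|+v\log(1/\alpha)\big).$$
Merge features on which every member of $\mathcal P'$ acts identically. This leaves finitely many features and preserves Assumption 3.3. Apply Theorems 5.3 and 6.3 to $\mathcal P'$. ∎

### A.4 Proof of Corollary 6.5

Put $\gamma=\alpha^2/(2CH^2)$. For a transition $(s,a,r,s')$, write $y=r+f(s',\pi(s'))$. Define
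$$\hat{\mathcal E}_I(f,\pi)=\sup_{f'\in\mathcal F}\frac1{nH}\sum_{\text{transitions in }D_{-I}}\big[(f(s,a)-y)^2-(f'(s,a)-y)^2\big].$$
Let $V(D_{-I},\pi)$ be the infimum of $f(s_1,\pi(s_1))$ over functions with $\hat{\mathcal E}_I(f,\pi)\le\gamma$, or 0 if there are none.

The expression inside the supremum has expectation
$$\int\big[(f-\mathcal T^\pi f)^2-(f'-\mathcal T^\pi f)^2\big]d\mu_{-I}.$$
By completeness, the supremum of this expectation over $f'$ is $\int(f-\mathcal T^\pi f)^2d\mu_{-I}$.

Covering $f$, $f'$ and $\pi$ separately shows that (F2) applies with $b=O((q+v)\log|A|)$. Take $n$ to be at least a large multiple of $(b+k\log(2m))/\gamma^2$. Then, with probability $1-\alpha$, the quantity $\hat{\mathcal E}_I(f,\pi)$ is within $\gamma$ of $\int(f-\mathcal T^\pi f)^2d\mu_{-I}$ for all $f$, $\pi$ and $|I|\le k$.

The action-value function $Q^\pi=(\mathcal T^\pi)^Hf$ belongs to $\mathcal F$ and passes the test, so $V\le J$. For any function that passes, coverage gives $\int(f-\mathcal T^\pi f)^2d\mu^*\le2C\gamma$. Telescoping along a trajectory of $\pi$, and using $|f-\mathcal T^\pi f|\le1$,
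$$f(s_1,\pi(s_1))-J(\pi)=H\int(f-\mathcal T^\pi f)\,d\mu^\pi\ge-H\sqrt{2C\gamma}-H\,\mathrm{dev}(\pi).$$
Since $H\sqrt{2C\gamma}=\alpha$ and $J(\pi)\ge J(\pi^*)-\mathrm{dev}(\pi)$, Assumption 3.4 holds. Apply Theorems 5.3 and 6.3. ∎

### A.5 Proof of Theorem 7.1

**Models.** Let $x_0,\dots,x_{v-1}$ be shattered features. Put $G=\lfloor(v-5)/6\rfloor$, $\ell=\lfloor1/\varepsilon\rfloor$, $m=G\ell$ and $H=6v+2$. A *test* is a system of six affine equations in $v-1$ unknowns over $\mathbb F_2$, encoded by $6v$ bits. A model is a tuple $(t_1,\dots,t_G)$ of tests.

Transitions are deterministic, and states record past actions. The feature at step $h$ is $x_{h-1}$ for $h\le v$, and $x_0$ afterwards. The first action selects one of two branches.

- In the *main* branch, the next $v-1$ actions spell a vector $z$. The reward at step $H$ is 1 if $z$ solves at least $G/2$ entries of the tuple.
- In the *audit* branch, the next $6v$ actions spell a test. The state at step $H$ displays whether that test occurs in the tuple.

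All other rewards are zero. The experts form $G$ groups of size $\ell$, and group $i$ audits $t_i$. Its logs depend only on $t_i$.

**Coverage.** Draw the tests independently and uniformly. With probability at least $1-2^{6G-(v-1)}\ge15/16$, their $6G$ coefficient vectors are linearly independent. Call such a tuple *good*. Its tests are distinct and have a common solution $z^*$. By shattering, some $\pi^*\in\mathcal P$ enters the main branch and spells $z^*$, so $J(\pi^*)=1$.

Features depend only on time, so feature coverage holds with constant $4/3$. For another model $M$, the integral $\int e_M\,d\mu^*$ is zero unless $M$ gives $z^*$ no reward, in which case it equals $1/H$. Such a model omits more than $G/2$ of the true tests. After any $m/4$ deletions, at least $m/4$ experts still audit an omitted test. Thus $\int e_M\,d\mu_{-I}\ge1/(4H)$, and coverage holds with $C=4$.

**Privacy.** Run the learned policy for one episode, and let $z$ be the vector it spells in the main branch, if any. The relevant transitions are the same in all models, so $z$ is a post-processing of the learner's output.

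If group $i$'s logs are emptied, then $z$ is independent of $t_i$ and solves it with probability at most $2^{-6}$. By group privacy, on the actual data,
$$\Pr[z\text{ solves }t_i]\le e^{\ell\varepsilon}(2^{-6}+\ell\delta)\le e\big(\tfrac1{64}+\tfrac1{100}\big)<0.07.$$
Markov's inequality gives $\mathbb EJ(\hat\pi)\le0.14$. Conditional on a good tuple, this expectation is at most $0.14\cdot16/15<1/6$. Some good tuple is therefore the required instance. ∎

### A.6 Proof of Theorem 7.2

Write the actions as $\pm1$. Either first action leads to a uniformly random state $j\in[v]$, and the features of these states are shattered. The models are all tables of binary rewards at the second step.

Expert $i$ acts uniformly at the first step and plays $z_{ij}$ at state $j$. Reward an action at $j$ exactly when some expert plays it. Every logged second-step reward is then 1, so the law of log $i$ depends only on $z_i$. A policy in $\mathcal P$ that plays a majority action at every $j$ has value 1 and the stated coverage.

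Draw independent biases $b_j$. Each equals $1$ or $-1$ with probability $1/4$ apiece, and otherwise has the arcsine density $1/(\pi\sqrt{1-t^2})$ on $(-1,1)$. Given the biases, draw the $z_{ij}$ independently with mean $b_j$.

Let $y_j\in[-1,1]$ be the learned policy's mean action at $j$, and put $F_j(t)=\mathbb E[y_j\mid b_j=t]$. This is a polynomial in $t$. When $b_j=\pm1$, only the action $b_j$ is rewarded. Accuracy therefore implies
$$\frac1{8v}\sum_j\big(2-F_j(1)+F_j(-1)\big)\le\frac1{16},\qquad\text{so}\qquad\sum_j\big(F_j(1)-F_j(-1)\big)\ge\frac{3v}2.$$

Let $\xi_{ij}=(z_{ij}-b_j)/\sqrt{1-b_j^2}$ when $|b_j|<1$, and $\xi_{ij}=0$ otherwise. Set $S_i=\sum_jy_j\xi_{ij}$. Differentiating the product law of the $z_{ij}$ gives
$$(1-t^2)F_j'(t)=\sum_i\mathbb E[y_j(z_{ij}-t)\mid b_j=t].$$
Integrating against the law of $b_j$,
$$\sum_i\mathbb ES_i=\frac1{2\pi}\sum_j\big(F_j(1)-F_j(-1)\big)\ge\frac{3v}{4\pi}.$$

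Let $S_i'$ be the same statistic when the learner is run with log $i$ emptied. Given the biases, that output is independent of $z_i$. Hence $\mathbb ES_i'=0$ and $\mathbb E|S_i'|\le\sqrt v$.

Conditional on the biases, the experts and the logs, both statistics are bounded in absolute value by $\sum_j|\xi_{ij}|$. This bound has mean at most $v$. Applying DP to the positive and negative parts gives
$$\mathbb ES_i\le\mathbb ES_i'+(e^\varepsilon-1)\mathbb E|S_i'|+2\delta v\le2\varepsilon\sqrt v+2\delta v.$$
Thus $m(2\varepsilon\sqrt v+2\delta v)\ge3v/(4\pi)$, which proves the claim. ∎

### A.7 Proof of Proposition 7.3

The first step leads to a feature $x$ drawn from an arbitrary distribution. The second step pays $\mathbf 1[a=\pi^*(x)]$ for some $\pi^*\in\mathcal P$. All experts act uniformly, which gives the stated coverage.

Let $\mathcal F$ consist of the functions that equal a constant in $[0,1]$ at $s_1$ and equal $\mathbf 1[a=\pi(x)]$, for some $\pi\in\mathcal P$, at the second step. This class is complete and has pseudo-dimension at most $v+1$.

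One labelled example $(x,\pi^*(x))$ suffices to simulate one trajectory, and changing that example changes only one log. Sample a deterministic classifier from the returned policy. By Markov's inequality, this yields a $(0.1,\delta)$-DP PAC learner for $\mathcal P$ from $n$ examples, with error at most $1/16$ with probability at least $15/16$. Alon et al. (2022) prove that any such learner with $\delta\le c'/(n^2\log n)$ needs $n=\Omega(\log^*d)$. ∎
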